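\documentclass[11pt]{article}
\usepackage{fullpage,algorithmic,algorithm,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\title{The Worst-Case Gap of the Sparse Eigenvalue Relaxation\\ on Nonnegative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ones}{\mathbf 1}
\newcommand{\reals}{\mathbf R}
\newcommand{\symm}{\mathbf S}
\newcommand{\idm}{\mathbf I}
\newcommand{\F}{\mathbb F}
\newcommand{\V}{\mathcal V}
\newcommand{\Tr}{\mathop{\bf Tr}}
\newcommand{\Card}{\mathop{\bf Card}}
\newcommand{\Expect}{\mathop{\bf E{}}}
\newcommand{\Prob}{\mathop{\bf Prob}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lk}{\lambda^k_{\max}}
\newcommand{\SDP}{\mathrm{SDP}}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case approximation ratio of the standard semidefinite relaxation for $k$-sparse eigenvalues on $p\times p$ matrices with nonnegative coefficients. It is $\Theta(\min\{\sqrt k,\sqrt{p/k}\})$ for all $2\le k\le p^{2/3}$, and its maximum over all $k$ is $\Theta(p^{1/4})$, with absolute constants. Earlier arguments gave $p/k$, and at best $p^{1/3}$ uniformly in $k$. A deterministic algorithm of cubic complexity attains the upper bound. The matching instances are sampled from quadratic forms in characteristic two. They also give a gap of order $p^{1/5}$ on matrices that are both nonnegative and positive semidefinite.
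\end{abstract}

\section{Introduction}
Our subject is the quality of convex bounds on sparse eigenvalues. These eigenvalues are the objective of sparse principal component analysis, and upper bounds on them yield lower bounds for subset selection in regression. They are NP-hard to compute, so one would like to know how far a tractable bound can be from the true value.

For a symmetric matrix $A$ of dimension $p$ and an integer $2\le k\le p$, the sparse maximum eigenvalue is
\begin{equation}\label{eq:eig}
\begin{array}{rll}
\lk(A)=&\mbox{maximize}& x^TAx\\
&\mbox{subject to}& \|x\|_2=1,\ \Card(x)\le k,
\end{array}
\end{equation}
where $x\in\reals^p$. Its standard relaxation, due to \citet{dasp07}, is
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
\SDP_k(A)=&\mbox{maximize}& \Tr AZ\\
&\mbox{subject to}& \|Z\|_1\le k,\ \Tr Z=1,\ Z\succeq0.
\end{array}
\end{equation}
Adapting a sampling argument of \citet{Feig97}, \citet{Bach10} showed that the ratio $\SDP_k(A)/\lk(A)$ is at most $(1+o(1))\,p/k$ when $A$ has nonnegative coefficients and $k\ge p^{1/3}$. Later work has mostly concerned positive semidefinite matrices. \citet{Chan16} approximate~\eqref{eq:eig} within $\min\{\sqrt k,p/k\}\le p^{1/3}$ by truncating columns and eigenvectors. Their guarantee is stated against $\lk(A)$, but it extends to $\SDP_k(A)$ up to a constant, and we take it as the benchmark. \citet{DelP25} round~\eqref{eq:sdp} within a factor $k$, or $O(\log p)$ under an assumption on its solution, while \citet{LiXi20} and \citet{Cifu26} bound the ratios of related relaxations. On the negative side, \citet{Krau15} exhibit limits of~\eqref{eq:sdp} in the spiked covariance model, and \citet{Chan16} use the short code graph to obtain a gap of $\exp\exp(\Omega(\sqrt{\log\log p}))$.

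We find the exact order of the ratio on the class of matrices studied by \citet{Bach10}. Our first contribution is the inequality
\[
\SDP_k(A)\le C\min\Big\{\sqrt k,\ k^{1/4}+\sqrt{p/k}\Big\}\,\lk(A)
\]
for all nonnegative $A$. It replaces $p/k$ by its square root when $k\le p^{2/3}$, and lowers the uniform bound from $p^{1/3}$ to $p^{1/4}$. A more general form improves on $\min\{\sqrt k,p/k\}$ by a power of $p$ whenever $k=p^\kappa$ with $1/2<\kappa<1$. Our second contribution is a family of nonnegative matrices with ratio $\Omega(\min\{\sqrt k,\sqrt{p/k}\})$, so the inequality is sharp up to a constant for every $k\le p^{2/3}$. For $p^{3/5}\le k\le p^{2/3}$ it remains sharp when $A$ must also be positive semidefinite. To our knowledge, no polynomial gap was previously available for nonnegative positive semidefinite matrices. These lower bounds concern relaxation~\eqref{eq:sdp} and do not limit other algorithms for~\eqref{eq:eig}.

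Section~\ref{s:relax} bounds the relaxation using the columns of matrix powers. Section~\ref{s:sols} extracts sparse vectors from these columns. Section~\ref{s:tight} states the main theorem and proves the approximation bounds, and Section~\ref{s:gap} constructs the matching instances.

\subsection*{Notations}
We write $\symm_p$ for the symmetric matrices of dimension $p$. For a matrix $M$, $M_i$ is its $i$th column, $M_{IJ}$ the submatrix with rows $I$ and columns $J$, $\|M\|$ the spectral norm and $\|M\|_1=\sum_{ij}|M_{ij}|$. The inequality $M\ge0$ is componentwise, and $\circ$ and $\otimes$ are the Schur and Kronecker products. The canonical basis vectors are $e_i$. We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$. We use the Perron--Frobenius theorem freely: a nonnegative matrix has nonnegative leading singular vectors, its norm increases with its coefficients, and this norm equals $\lmax$ when the matrix is symmetric.

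\section{Relaxation \& Upper Bounds}\label{s:relax}
We start with a decomposition familiar from compressed sensing \citep{Cand06}. Sort the coefficients of $v\in\reals^p$ by decreasing magnitude and cut them into consecutive groups of size $k$, the last one possibly smaller. This writes $v=v^{[1]}+v^{[2]}+\cdots$ as a sum of $k$-sparse vectors, which we call the \emph{blocks} of $v$. Set
\[
\|v\|_{(k)}=\|v^{[1]}\|_2,\qquad N_k(v)=\sum_j\|v^{[j]}\|_2 .
\]
The function $\|\cdot\|_{(k)}$ is a norm. Each coefficient of $v^{[j+1]}$ has magnitude at most $\|v^{[j]}\|_1/k$, so
\begin{equation}\label{eq:blocks}
N_k(v)\le\|v\|_{(k)}+\frac{\|v\|_1}{\sqrt k}.
\end{equation}
The Cauchy--Schwarz inequality on each block also gives $|w^Tv|\le\|w\|_{(k)}N_k(v)$.

Let $Z$ be feasible in~\eqref{eq:sdp}, let $g$ be a standard Gaussian vector and let $\sigma$ be the vector of signs of $Zg$. Since $Z\succeq0$ and $\sigma^TZ\sigma\le\|Z\|_1\le k$,
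\[
\|Zg\|_1=\sigma^TZg\le\sqrt{k}\,\sqrt{g^TZg}.
\]
The left side has expectation $\sqrt{2/\pi}\sum_i\|Z_i\|_2$, and $\Expect[g^TZg]=1$. Hence $\sum_i\|Z_i\|_2\le\sqrt{\pi k/2}$, and~\eqref{eq:blocks} yields $\sum_iN_k(Z_i)\le3\sqrt k$. For every $M\in\symm_p$ we get
\[
\Tr MZ=\sum_iM_i^TZ_i\le3\sqrt k\,\max_i\|M_i\|_{(k)}.
\]
Finally, in an orthonormal eigenbasis of $B\in\symm_p$ the diagonal of $Z$ is a probability vector, so Jensen's inequality gives $(\Tr BZ)^t\le\Tr B^tZ$ for even $t$. Taking $M=B^t$ proves the following.

\begin{proposition}\label{prop:power}
If $B\in\symm_p$, and $t=1$ or $t\ge2$ is even, then
\[
\SDP_k(B)\le\Big(3\sqrt k\,\max_i\|B^te_i\|_{(k)}\Big)^{1/t}.
\]
\end{proposition}

\section{Approximate Solutions}\label{s:sols}
Proposition~\ref{prop:power} suggests searching for sparse vectors among the blocks of the columns of powers of~$A$. Algorithm~\ref{alg:main} does this after setting aside the $k$ rows with the largest sums. The candidates $e_i$ are the column selection rule of \citet{Chan16}, and each candidate is evaluated by one step of the truncated power method of \citet{Yuan13}. Short walks have long been used to locate dense or poorly expanding sets in graphs, see \citet{Feig01} and \citet{Aror10}.

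\begin{algorithm}[ht]
\caption{Block Power Search.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $A\in\symm_p$ with $A\ge0$, a cardinality $k\ge2$, an even integer $t\ge2$.
\STATE Let $K$ index the $k$ largest row sums of $A$. Form $B$ by setting to zero the rows and columns of $A$ indexed by $K$.
\STATE Let $w$ be a unit vector supported on $K$ that maximizes $\|Aw\|_2$.
\STATE Let $\mathcal F$ consist of $w$, the blocks of $\ones$, and the nonzero blocks of $B^\ell e_i$ for $0\le\ell<t$, $1\le i\le p$.
\STATE Choose $f\in\mathcal F$ maximizing $\|Af\|_{(k)}/\|f\|_2$, and call this maximum $L$.
\STATE Let $W$ be the union of the supports of $f$ and $(Af)^{[1]}$. Split it into at most six sets $W_a$ of size at most $\lfloor k/2\rfloor$.
\STATE Among the principal submatrices of $A$ indexed by the sets $W_a\cup W_b$, choose one with the largest leading eigenvalue.
\ENSURE A unit leading eigenvector $z$ of this submatrix, padded with zeros.
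\end{algorithmic}
\end{algorithm}

Step 5 is possible because $|W|\le2k\le6\lfloor k/2\rfloor$. The output is feasible in~\eqref{eq:eig}, and since $A\ge0$,
\begin{equation}\label{eq:Lz}
L\le\|A_{WW}\|\le6\max_{a,b}\|A_{W_aW_b}\|\le6\,z^TAz .
\end{equation}
There are $O(tp^2/k)$ candidates, each evaluated in $O(pk)$ operations. The total cost is $O(tp^3)$ operations, plus a bounded number of eigenvector computations in dimension at most $k$. The algorithm does not need to solve~\eqref{eq:sdp}.

\section{Tightness}\label{s:tight}
For $A\ge0$ and $k\ge p^{1/3}$, the result of \citet{Bach10} reads
\[
(1-o(1))\,\frac kp\,\lmax(A)\le\lk(A)\le\SDP_k(A)\le\lmax(A).
\]
The matrix $\ones\ones^T$ shows that the factor $k/p$ in the first inequality cannot be increased. A better ratio therefore requires a direct comparison between $\lk(A)$ and $\SDP_k(A)$. Define
\[
\rho(p,k)=\sup\left\{\frac{\SDP_k(A)}{\lk(A)}\ :\ A\in\symm_p,\ A\ge0,\ A\ne0\right\},
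\]
and let $\rho_+(p,k)$ be the same supremum under the additional constraint $A\succeq0$.

\begin{theorem}\label{th:main}
With absolute constants,
\[
\rho(p,k)=\Theta\Big(\min\big\{\sqrt k,\sqrt{p/k}\big\}\Big)\quad\mbox{for }2\le k\le p^{2/3},
\qquad\mbox{and}\qquad
\max_{2\le k\le p}\rho(p,k)=\Theta(p^{1/4}).
\]
Moreover, $\rho_+(p,k)=\Theta(\sqrt{p/k})$ for $p^{3/5}\le k\le p^{2/3}$. In particular $\max_k\rho_+(p,k)=\Omega(p^{1/5})$.
\end{theorem}

The lower bounds are proved in Proposition~\ref{prop:lower}. The upper bounds follow from the next result with $t=2$, because $k^{1/4}\le\sqrt{p/k}$ when $k\le p^{2/3}$.

\begin{proposition}\label{prop:upper}
Let $A\in\symm_p$ with $A\ge0$, let $2\le k\le p$ and let $t\ge2$ be even. The output $z$ of Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:upper}
z^TAz\le\lk(A)\le\SDP_k(A)\le\min\left\{18\sqrt k,\ 12\,k^{1/(2t)}+36\Big(\frac pk\Big)^{1-1/t}\right\}z^TAz .
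\end{equation}
For $t=2$, the minimum is at most $48\,p^{1/4}$.
\end{proposition}
\begin{proof}
The first inequality holds because $z$ is feasible in~\eqref{eq:eig}. The second holds because $xx^T$ is feasible in~\eqref{eq:sdp} whenever $x$ is feasible in~\eqref{eq:eig}. Each $e_i$ belongs to $\mathcal F$, so the case $t=1$ of Proposition~\ref{prop:power} gives $\SDP_k(A)\le3\sqrt k\,L$. With~\eqref{eq:Lz}, this is the first term of the minimum.

For the second term, write $R=p/k$. If all nonzero blocks of $v$ belong to $\mathcal F$, the triangle inequality gives
\begin{equation}\label{eq:null}
\|Av\|_{(k)}\le L\,N_k(v).
\end{equation}
For $v=\ones$, this and~\eqref{eq:blocks} yield $\|A\ones\|_{(k)}\le2Lp/\sqrt k$, so the $k$th largest row sum of $A$ is at most $2RL$. All row and column sums of $B$ are then at most $2RL$, and
\[
\|B^\ell e_i\|_1\le(2RL)^\ell .
\]
Fix $i$ and set $a_\ell=\|B^\ell e_i\|_{(k)}$. Since $0\le B\le A$, inequalities~\eqref{eq:null} and~\eqref{eq:blocks} give
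\[
a_1\le L,\qquad a_{\ell+1}\le L\left(a_\ell+\frac{(2RL)^\ell}{\sqrt k}\right)\quad\mbox{for }1\le\ell<t .
\]
As $2R\ge2$, it follows that
\[
a_t\le L^t\left(1+\frac1{\sqrt k}\sum_{\ell=1}^{t-1}(2R)^\ell\right)\le L^t\left(1+\frac{2^tR^{t-1}}{\sqrt k}\right).
\]
Proposition~\ref{prop:power} now shows that
\[
\SDP_k(B)\le3^{1/t}L\big(\sqrt k+2^tR^{t-1}\big)^{1/t}\le\sqrt3\,L\big(k^{1/(2t)}+2R^{1-1/t}\big).
\]

It remains to restore the rows and columns in $K$. The $p\times k$ matrix formed by these columns of $A$ has norm $\|Aw\|_2\le\sqrt R\,\|Aw\|_{(k)}\le\sqrt R\,L$. After padding with zeros, $A-B$ is the sum of this matrix and a submatrix of its transpose, so $\|A-B\|\le2\sqrt R\,L$. Therefore
\[
\SDP_k(A)\le\SDP_k(B)+\|A-B\|\le L\big(2k^{1/(2t)}+6R^{1-1/t}\big),
\]
and~\eqref{eq:Lz} completes the proof of~\eqref{eq:upper}. For the last claim, use the first term when $k\le\sqrt p$ and the second when $k>\sqrt p$.
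\end{proof}

When $k=p^\kappa$ with $\kappa<1$, any even $t>\kappa/(2-2\kappa)$ makes the factor in~\eqref{eq:upper} smaller than $p/k$ by a power of $p$. When $\kappa>1/2$, the choice $t=2$ makes it smaller than $\sqrt k$ by a power of $p$.

The matrices arising in subset selection generally have negative coefficients. The shift used by \citet{Bach10} extends our bound to them, with the same additive loss as in that paper.

\begin{proposition}
Let $A\in\symm_p$, $2\le k\le p$ and $\nu=\max\{0,-\min_{ij}A_{ij}\}$. Then
\[
\frac{\SDP_k(A)}{48\,p^{1/4}}-\nu k\le\lk(A)\le\SDP_k(A).
\]
\end{proposition}
\begin{proof}
Apply Proposition~\ref{prop:upper} to $A'=A+\nu\ones\ones^T\ge0$. We have $\SDP_k(A')\ge\SDP_k(A)$ because $\ones\ones^T\succeq0$, and $z^TAz\ge z^TA'z-\nu k$ because $(\ones^Tz)^2\le k$.
\end{proof}

\section{Matching Instances}\label{s:gap}
We will construct unit vectors in dimension $q^3$ whose pairwise inner products are $0$ or $\pm1/q$, and whose nonorthogonality graph is a strong expander. The low dimension makes their Gram matrix a good solution of~\eqref{eq:sdp}, while expansion keeps the sparse eigenvalues of the graph small. This gives a gap of order $q$ on $q^6$ vertices. We then show that a random sample of only $q^4$ vertices keeps the same gap.

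\subsection{A graph on quadratic forms}
Let $q$ be a power of two and $\F$ the field with $q$ elements. Let $\chi(c)=(-1)^{\mathrm{tr}(c)}$, where $\mathrm{tr}$ is the trace from $\F$ to $\F_2$. Squaring is an automorphism of $\F$, and $\chi(c^2)=\chi(c)$. Put $\V=\F^3\times\F^3$ and $n=|\V|=q^6$. For $P=(a,b)\in\V$ and $x\in\F^3$, define
\[
Q_P(x)=a\cdot x+b_1x_2x_3+b_2x_1x_3+b_3x_1x_2,\qquad
\Delta(a,b)=(a\cdot b)^2+b_1b_2b_3,
\]
and let $\xi_P\in\reals^{q^3}$ be the unit vector with coordinates $q^{-3/2}\chi(Q_P(x))$. Such vectors, and the computation of their inner products, are classical in the theory of second-order Reed--Muller codes \citep{Dels75}. Join $P$ and $P'$ by an edge when $P+P'$ belongs to
\[
\mathcal C=\{(a,b)\in\V\ :\ b\ne0,\ \Delta(a,b)=0\},
\]
and let $G\in\symm_n$ be the adjacency matrix of this graph. For a fixed $b\ne0$, the points $a$ with $(a,b)\in\mathcal C$ form the affine plane $a\cdot b=\sqrt{b_1b_2b_3}$.

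\begin{proposition}\label{prop:graph}
The following properties hold.
\begin{enumerate}
\item[(i)] For $P\ne P'$, we have $|\xi_P^T\xi_{P'}|=G_{PP'}/q$.
\item[(ii)] All degrees are at most $q^5$, and $\|G_{XY}\|\le2q^3$ whenever $|X|,|Y|\le q^4$.
\item[(iii)] Three points of $\V=\F^6$ not lying on an affine line have at most $4q^3$ common neighbors.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Write $P+P'=(a,b)\ne0$ and $Q=Q_{(a,b)}$. The inner product is $\phi=q^{-3}\sum_x\chi(Q(x))$. If $b=0$, then $Q$ is a nonzero linear form and $\phi=0$. Suppose that $b\ne0$. We have $Q(x)+Q(x+h)=Q(h)+x\cdot(b\times h)$, and the cross product $b\times h$ vanishes exactly when $h\in\F b$. Hence
\[
\phi^2=q^{-3}\sum_{c\in\F}\chi(Q(cb))
=q^{-3}\sum_{c\in\F}\chi\big(c\,(a\cdot b)+c^2b_1b_2b_3\big)
=q^{-3}\sum_{c\in\F}\chi\big(c^2\Delta(a,b)\big).
\]
This equals $q^{-2}$ if $\Delta(a,b)=0$, and zero otherwise.

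(ii) We have a Cayley graph of degree $|\mathcal C|=(q^3-1)q^2$. Its other eigenvalues are
\[
\sum_{b\ne0}\chi(\beta\cdot b)\sum_{a:\,(a,b)\in\mathcal C}\chi(\alpha\cdot a),\qquad(\alpha,\beta)\ne0 .
\]
For $\alpha=0$ this is $-q^2$. For $\alpha\ne0$, the inner sum vanishes unless $b$ is one of the $q-1$ nonzero multiples of $\alpha$, and then it has magnitude $q^2$. Thus $\|G-(|\mathcal C|/n)\ones\ones^T\|\le q^3$, and $\|G_{XY}\|\le\sqrt{|X||Y|}/q+q^3\le2q^3$.

(iii) Let the points be $(a^i,b^i)$, $i=1,2,3$. A common neighbor $(\alpha,\beta)$ has $\beta\ne b^i$ for each $i$. For a given $\beta$, the point $\alpha$ lies on three affine planes with normals $\beta+b^i$. We may translate and reorder the three points, and we distinguish cases by the affine span of $b^1,b^2,b^3$.

Suppose that the span is a plane. For $\beta$ outside it, the normals are independent and there is one choice of $\alpha$. For the $q^2$ values of $\beta$ in it, the normals have rank two and there are at most $q$ choices. The total is at most $2q^3$.

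Suppose that the span is a line. We may take the points to be $(0,0)$, $(a,b)$ and $(a',cb)$, with $b\ne0$ and $a'\ne ca$. Every common neighbor is a zero of
\[
\Delta(\alpha+a',\beta+cb)+(1+c^2)\Delta(\alpha,\beta)+c^2\Delta(\alpha+a,\beta+b).
\]
The three squares in this expression add up to $\big((a'+ca)\cdot\beta+c\,(a+a')\cdot b\big)^2$, and the remaining terms are multilinear in $\beta$. The expression is therefore a polynomial in $\beta$ alone, of degree at most three, in which some $\beta_j^2$ has a nonzero coefficient. By the Schwartz--Zippel lemma it has at most $3q^2$ zeros. Each zero outside $\F b$ leaves at most $q$ choices of $\alpha$, since $\beta$ and $\beta+b$ are independent. Each admissible $\beta\in\F b$ leaves at most $q^2$ choices. The total is at most $4q^3$.

Suppose finally that the span is a point. We may take the points to be $(0,0)$, $(a,0)$ and $(a',0)$, with $a$ and $a'$ independent. Subtracting the equations gives $a\cdot\beta=a'\cdot\beta=0$. There are at most $q$ choices of $\beta\ne0$, each with at most $q^2$ choices of $\alpha$.
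\end{proof}

\subsection{Randomization}
We now keep a fraction $1/s$ of the vertices, and show that the bound in Proposition~\ref{prop:graph}(ii) is divided by $s$. There are too many submatrices for a direct union bound. We replace each singular vector by a short random sample of its coordinates, and take a union bound over these samples. This is Maurey's empirical method, used for a similar purpose by \citet{Rude08}. It is also related to the fingerprints of \citet{Klei82}, see \citet{Nena26} for their use in dense model theorems. Letting the length of the sample depend on the rank of the coefficient being estimated avoids logarithmic losses.

\begin{proposition}\label{prop:sample}
Let $s\in\{q,q^2\}$, $p=q^6/s$ and $k=q^4/s$. For $q$ large enough, there is a set $\Omega\subset\V$ of size $p$ such that every vertex has at most $6p/q$ neighbors in $\Omega$, and
\[
\|G_{ST}\|\lesssim\frac{q^3}{s}=\frac kq\qquad\mbox{for all }S,T\subset\Omega\mbox{ with }|S|,|T|\le k .
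\]
\end{proposition}
\begin{proof}
\emph{Choice of $\Omega$.} Draw $\Omega$ uniformly among the subsets of size $p$. For any fixed $X\subset\V$,
\begin{equation}\label{eq:tail}
\Prob\big[|\Omega\cap X|\ge j\big]\le\binom{|X|}{j}s^{-j}\le\left(\frac{e|X|}{sj}\right)^j,
\end{equation}
which is at most $2^{-j}$ when $|X|\le sj/6$.

Set $u=\lceil(\log_2n)^4\rceil$, and $m_j=\lfloor j/(2\log_2n)\rfloor$ for $u<j\le k$. Suppose that $w\in\reals^\V$ is a sum of $m_j$ basis vectors, with repetitions allowed. Let $X_j(w)$ index the $\lfloor sj/6\rfloor$ largest coefficients of $Gw$, with ties broken by a fixed order. Consider the following conditions.
\begin{enumerate}
\item[(a)] $|\Omega\cap X_j(w)|<j$ for all $u<j\le k$ and all such $w$.
\item[(b)] Every vertex has at most $6p/q$ neighbors in $\Omega$.
\item[(c)] If $s=q^2$, every affine line contains at most $12$ points of $\Omega$, and any three noncollinear points have at most $24q$ common neighbors in $\Omega$.
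\end{enumerate}
There are at most $n^{m_j}\le2^{j/2}$ vectors $w$ for each $j$, so (a) fails with probability at most $\sum_{j>u}2^{-j/2}$. By~\eqref{eq:tail} and Proposition~\ref{prop:graph}, (b) fails with probability at most $n2^{-6p/q}$, and (c) with probability at most $n^2q^{-13}+n^32^{-24q}$. All three bounds tend to zero, so we can fix a set $\Omega$ satisfying (a)--(c).

\medskip\noindent\emph{Comparison of ordered coefficients.} Let $y\in\reals^\V$ be nonnegative and nonzero, and put $f=Gy$. Write $f^*_j$ for the $j$th largest coefficient of $f$, and $f^\Omega_j$ for the $j$th largest among those indexed by $\Omega$. We claim that
\begin{equation}\label{eq:order}
f^\Omega_j\le4f^*_{\lfloor sj/6\rfloor}+\frac{4\tau\|y\|_1}{m_j}\qquad\mbox{for }u<j\le k,\quad\mbox{where }\tau=\ln(4n).
\end{equation}
By homogeneity, assume that $\|y\|_1=1$. Let $w$ be the sum of $m_j$ basis vectors drawn independently with probabilities $y$. Each $(Gw)_v$ is binomial with mean $m_jf_v$, so
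\[
\Expect e^{(Gw)_v}\le e^{2m_jf_v},\qquad\Expect e^{-(Gw)_v}\le e^{-m_jf_v/2}.
\]
By Markov's inequality and a union bound, with probability at least $1-2ne^{-\tau}=1/2$ we have
\[
m_jf_v/2-\tau\le(Gw)_v\le2m_jf_v+\tau\qquad\mbox{for all }v\in\V .
\]
Fix such a $w$. By (a), some $v\notin X_j(w)$ has $f_v\ge f^\Omega_j$. Since $|X_j(w)|=\lfloor sj/6\rfloor$, some $v'\in X_j(w)$ has $f_{v'}\le f^*_{\lfloor sj/6\rfloor}$. The definition of $X_j(w)$ gives $(Gw)_v\le(Gw)_{v'}$, hence $m_jf_v/2-\tau\le2m_jf_{v'}+\tau$. This proves~\eqref{eq:order}.

Consecutive indices $\lfloor sj/6\rfloor$ differ by at least $\lfloor s/6\rfloor$, and they are at most $sk=q^4$. Together with the choice of $u$, this gives
\[
\sum_{u<j\le k}\big(f^*_{\lfloor sj/6\rfloor}\big)^2\lesssim\frac1s\sum_{i\le q^4}(f^*_i)^2,
\qquad
\sum_{u<j\le k}\frac{\tau^2}{m_j^2}\lesssim\frac{(\log_2n)^4}{u}\le1 .
\]
Now let $S\subset\Omega$ with $|S|\le k$, and let $Y\subset\V$ be nonempty. Take for $y$ a nonnegative unit leading right singular vector of $G_{SY}$, padded with zeros, so that $\|y\|_1\le\sqrt{|Y|}$. We have $\|G_{SY}\|^2\le\sum_{j\le k}(f^\Omega_j)^2$. Separating the first $u$ terms and applying~\eqref{eq:order} to the others, we obtain
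\begin{equation}\label{eq:transfer}
\|G_{SY}\|\lesssim\max_{U\subset\Omega,\ |U|\le u}\|G_{UY}\|+\frac1{\sqrt s}\,\max_{X\subset\V,\ |X|\le q^4}\|G_{XY}\|+\sqrt{|Y|}.
\end{equation}

\medskip\noindent\emph{Submatrices with few rows.} Let $U,T\subset\Omega$ and $Y\subset\V$, with $|U|\le u$, $|T|\le k$ and $|Y|\le q^4$. We claim that
\begin{equation}\label{eq:few}
\|G_{UY}\|\lesssim\frac{q^3}{\sqrt s},\qquad\|G_{UT}\|\lesssim\frac{q^3}{s}.
\end{equation}
If $s=q$, the Frobenius bounds $\sqrt{uq^4}$ and $\sqrt{uq^3}$ suffice, because $u$ is polylogarithmic in $q$.

If $s=q^2$, call a vertex \emph{heavy} when it has more than $12$ neighbors in $U$. By (c), a heavy vertex is a common neighbor of three noncollinear points of $U$. There are thus at most $4u^3q^3$ heavy vertices in $\V$, by Proposition~\ref{prop:graph}(iii), and at most $24u^3q$ in $\Omega$, by (c). We bound the heavy columns by their Frobenius norm. For the other columns, we use the fact that the squared norm of a nonnegative matrix is at most its largest row sum times its largest column sum. This yields
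\[
\|G_{UY}\|\le\sqrt{4u^4q^3}+\sqrt{12q^4}\lesssim q^2,\qquad
\|G_{UT}\|\le\sqrt{24u^4q}+\sqrt{12q^2}\lesssim q,
\]
which is~\eqref{eq:few}.

\medskip\noindent\emph{Conclusion.} We apply~\eqref{eq:transfer} twice. First, \eqref{eq:few}, Proposition~\ref{prop:graph}(ii) and $q^2\le q^3/\sqrt s$ give
\[
\|G_{SY}\|\lesssim q^3/\sqrt s\qquad\mbox{for all }S\subset\Omega,\ Y\subset\V\mbox{ with }|S|\le k,\ |Y|\le q^4 .
\]
Next, take $Y=T\subset\Omega$ in~\eqref{eq:transfer}, with $|T|\le k$. The first term is $O(q^3/s)$ by~\eqref{eq:few}. So is the second, by the bound just proved applied to $G_{TX}=(G_{XT})^T$. The third is at most $\sqrt k\le q^3/s$.
\end{proof}

\subsection{Lower bounds on the ratio}
It remains to turn the Gram matrix of the sampled vectors into a solution of~\eqref{eq:sdp}, and to adjust the dimensions.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ such that, for all $2\le k\le p$,
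\[
\rho(p,k)\ge c\min\big\{k^{1/2},\sqrt{p/k}\big\},\qquad
\rho_+(p,k)\ge c\min\big\{k^{1/3},\sqrt{p/k}\big\}.
\]
\end{proposition}
\begin{proof}
Take $r=2$ for the first bound and $r=3$ for the second. Let $q$ be the largest power of two not exceeding $\min\{k^{1/r},\sqrt{p/k}\}$. The identity matrix has ratio one, so by decreasing $c$ we may assume that $q$ is large. Set
\[
k_0=q^r,\qquad p_0=q^2k_0,\qquad s=q^{4-r},
\]
and let $\Omega$ be the set of size $p_0$ given by Proposition~\ref{prop:sample}.

Let $\Gamma$ be the Gram matrix of the vectors $\xi_P$, $P\in\Omega$. It is positive semidefinite, with unit diagonal and rank at most $q^3$. Define
\[
H=q\,\Gamma+q^2\,\Gamma\circ\Gamma-(q+q^2)\idm,\qquad Z^0=\frac{11\,\idm+\Gamma}{12\,p_0}.
\]
By Proposition~\ref{prop:graph}(i), $H_{ij}=2$ when $\Gamma_{ij}=1/q$ and $H_{ij}=0$ otherwise, so $0\le H\le2G_{\Omega\Omega}$. The matrix $Z^0$ is positive semidefinite with unit trace, and the degree bound gives
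\[
\|Z^0\|_1\le1+\frac1{12}\cdot\frac{6p_0}{q}\cdot\frac1q=1+\frac{k_0}2\le k_0 .
\]
The Cauchy--Schwarz inequality on the eigenvalues of $\Gamma$ gives $\sum_{ij}\Gamma_{ij}^2\ge p_0^2/q^3$, which is the bound of \citet{Welc74}. We also have $q^2\Gamma_{ij}^3=\Gamma_{ij}$ for $i\ne j$, and $\ones^T\Gamma\ones\ge0$. Hence
\[
\Tr H\Gamma=q\sum_{i\ne j}\Gamma_{ij}^2+\sum_{i\ne j}\Gamma_{ij}\ge q\Big(\frac{p_0^2}{q^3}-p_0\Big)-p_0=p_0(k_0-q-1)\ge\frac{p_0k_0}2 .
\]

If $r=2$, put $A^0=H$. If $r=3$, put $A^0=H+(q+q^2)\idm$. The latter matrix is positive semidefinite by the Schur product theorem, and the added diagonal is at most $2k_0/q$. In both cases $A^0\ge0$, and with Proposition~\ref{prop:sample} we get
\[
\Tr A^0Z^0\ge\frac{k_0}{24},\qquad\Lambda:=\max_{|S|,|T|\le k_0}\|A^0_{ST}\|\lesssim\frac{k_0}q .
\]

Finally, let $m=\lfloor k/k_0\rfloor\ge1$ and let $J$ be the $m\times m$ matrix of ones. The matrices $A=A^0\otimes J$ and $Z=Z^0\otimes J/m$ have dimension $mp_0\le q^2k\le p$, and we pad them with zeros to dimension $p$. Then $A\ge0$, and $A\succeq0$ when $r=3$. We have $Z\succeq0$, $\Tr Z=1$ and $\|Z\|_1\le mk_0\le k$, so
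\[
\SDP_k(A)\ge\Tr AZ=m\Tr A^0Z^0\ge\frac{mk_0}{24}.
\]
Let $x$ be feasible in~\eqref{eq:eig}, and let $y_i$ be the sum of its coefficients over the $m$ copies of the index $i\in\Omega$. Then $\|y\|_2\le\sqrt m$ and $\|y\|_1\le\sqrt k\le\sqrt{2mk_0}$, so~\eqref{eq:blocks} gives $N_{k_0}(y)\le(1+\sqrt2)\sqrt m$. Expanding $y$ in blocks of size $k_0$,
\[
x^TAx=y^TA^0y\le\Lambda\,N_{k_0}(y)^2\le6m\Lambda\lesssim\frac{mk_0}q .
\]
Thus $\SDP_k(A)/\lk(A)$ is at least a constant times $q$, as required.
\end{proof}

Together with Proposition~\ref{prop:upper}, this proves Theorem~\ref{th:main}. The lower bounds on the maxima over $k$ come from $k=\lceil\sqrt p\,\rceil$ and $k=\lceil p^{3/5}\rceil$. Our bounds do not determine the order of $\rho(p,k)$ when $k$ is well above $p^{2/3}$, nor that of $\rho_+(p,k)$ outside the range $p^{3/5}\le k\le p^{2/3}$. In particular, the worst-case exponent for nonnegative positive semidefinite matrices is only located between $1/5$ and $1/4$.

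\end{document}
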